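\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SV}{\mathcal{V}}
\newcommand{\SF}{\mathcal{F}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Optimality of Pruning for MAP-Inference\\ from a Single Worst-Case Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the pruning algorithm of Swoboda, Shekhovtsov, Kappes, Schn\"orr and Savchynskyy for energy minimization in graphical models. Their main theorem says that its output is part of an optimal labeling and contains every partial labeling that strictly passes their linear programming test. We derive both claims from one inequality, which concerns a single factor and uses only that each value of a test potential is a value of the original potential. The proof does not decompose the graph, does not relate the test labelings of different subproblems, and is the same for factors of every order. A small perturbation shows that the inequality is tight under the optimal reparametrization. This gives their second optimality theorem, on maximal improving mappings. No duality or other outside result is used.
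\end{abstract}

\section{Introduction}
MAP-inference asks for a labeling of least energy in a graphical model. The problem is NP-hard, so one usually solves a linear programming (LP) relaxation. Many variables then come out integral, but their labels need not belong to any optimal labeling. Swoboda et al.~\cite{SSKSS} gave a test certifying that they do, and an algorithm that discards variables until the rest pass the test. Their main result~\cite[Thm.~2]{SSKSS} is that this pruning is correct and loses nothing that the test could have certified strictly. For suitably reparametrized pairwise models they conclude that it finds the maximal strictly improving all-to-one mapping~\cite[Thm.~4]{SSKSS}.

In this paper we give a simpler, self-contained proof of both results, for the unchanged algorithm.

\subsection{Related Work}
Three lines of work are close to ours.

\myparagraph{(i) Boundary potentials.}
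The proof in~\cite{SSKSS} splits the energy into inner, outer and boundary parts, minimizes over the outer variables, and passes through a chain of estimates based on an inequality for boundary edges. Maximality needs this argument a second time, for marginals and for two test problems with matching test labelings~\cite[Lemma~3]{SSKSS}; that step is indicated there by analogy. The edge inequality~\cite[Lemma~1]{SSKSS} is the pairwise case $B=\SV$ of our~\eqref{eq:factor}.

\myparagraph{(ii) Improving mappings.}
Shekhovtsov~\cite{S14,S16} explains persistency criteria by maps that do not increase the relaxed energy. We borrow from him the action of such maps on marginals, the averaging of termwise inequalities (applied to pruning for Potts models in~\cite[Sec.~4.6]{S14}), and the fact that a strictly improving map fixes every relaxed minimizer. Shekhovtsov, Swoboda and Savchynskyy~\cite[Thm.~4.6]{SSS} prove maximality for a larger class of maps and a different algorithm, which fixes the test labeling and minimizes the energy difference caused by the current map. That result does not by itself cover the algorithm of~\cite{SSKSS}, whose test is in general weaker~\cite[Sec.~4.3]{SSS} and whose test labeling may change between rounds. The reduction of the verification problem by edgewise minima in~\cite{SSS} is the closest relative of our Lemma~\ref{lem:tight}.

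\myparagraph{(iii) Interval costs.}
When costs are only known to lie in intervals, a solution is optimal in every scenario if it is optimal in the one that is worst for it: upper costs on its own elements and lower costs elsewhere. This principle is familiar from robust optimization, see e.g.\ Yaman, Kara\c{s}an and P{\i}nar~\cite{YKP}, and our proof follows it.

\subsection{Contribution and Organization}
Our observation is that the test problem on a set $A$ is such a worst scenario, and that the test problem on \emph{any} superset of $A$, with \emph{any} test labeling, stays within the same intervals. So one may forget how the larger problem was built. The original energy and all problems met by the algorithm are then treated at once, and correctness and maximality become two uses of Lemma~\ref{lem:worst}. Table~\ref{tab:comparison} lists what this replaces.

Theorems~\ref{thm:criterion}--\ref{thm:maximal} are due to~\cite{SSKSS} and carry the numbers they have in its arXiv version. The argument gives slightly more than is stated there: Theorem~\ref{thm:main} holds for factors of any order, and Theorem~\ref{thm:maximal} needs a unique solution only in the last round.

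\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.9cm}p{6.4cm}p{5.2cm}}
\toprule
Step & In~\cite{SSKSS} & Here\\
\midrule
Persistency & Edge lemma, three-part splitting, auxiliary minimization, chain of estimates & Lemma~\ref{lem:worst} at a labeling\\
Nothing is lost & The argument again for marginals, with matching test labelings & Lemma~\ref{lem:worst} at a minimizer\\
Higher order & Separate extension & Nothing to add\\
Improving mappings & Two explicit energies, linked by three transformations & The perturbation~\eqref{eq:perturbation}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:comparison}
\end{table}

\myparagraph{Organization.}
Section~\ref{sec:map} fixes notation. Section~\ref{sec:persistency} presents the test and the inequality, Section~\ref{sec:algorithm} the algorithm, and Section~\ref{sec:largest} the main theorem. Sections~\ref{sec:reparametrization} and~\ref{sec:optimality} treat improving mappings, and Section~\ref{sec:extensions} tighter relaxations.

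\section{MAP-Inference Problem}\label{sec:map}
Let $\SV$ be a finite set of nodes with finite nonempty label sets $X_u$, and put $X_A=\prod_{u\in A}X_u$; the set $X_\emptyset$ has one element. Let $\SF$ be a family of subsets of $\SV$, called \emph{factors}, that includes all singletons. Given potentials $\theta_f\colon X_f\to\R$, the problem is
\begin{equation}\label{eq:map}
\min_{x\in X_\SV}E(x),\qquad E(x)=\sum_{f\in\SF}\theta_f(x).
\end{equation}
Here and below a function ignores the coordinates outside its domain. The model is \emph{pairwise} if all factors have at most two nodes.

The \emph{local polytope} $\Lambda_A$ consists of the families $\mu=(\mu_f)_{f\in\SF}$ in which $\mu_f$ is a probability distribution on $X_{f\cap A}$ with marginal $\mu_u$ at each $u\in f\cap A$. For pairwise models this is the usual local polytope of the subgraph induced by $A$, since an edge leaving $A$ only repeats a node distribution. Energies extend linearly to families of distributions, by averaging each term against $\mu_f$. A labeling $x\in X_A$ gives the family $\delta(x)\in\Lambda_A$ of point masses, and every $\mu\in\Lambda_A$ whose node distributions are point masses has this form. For $A\subseteq B$, marginalization takes $\mu\in\Lambda_B$ to $\mu|_A\in\Lambda_A$.

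A \emph{partial labeling} is a pair $(A,y)$ with $y\in X_A$. Its \emph{reset} $p=p_{A,y}$ overwrites the coordinates that lie in $A$ by those of $y$. It acts on labelings of any node set, and linearly on distributions by moving the mass at $x$ to $px$. This turns each marginal at $u\in A$ into $\delta(y_u)$ and keeps the marginals at all other nodes. Hence, for $A\subseteq B$ and $\mu\in\Lambda_B$,
\begin{equation}\label{eq:reset}
p\mu\in\Lambda_B,\qquad\text{and}\qquad p\mu=\mu\iff\mu|_A=\delta(y).
\end{equation}

\section{Persistency}\label{sec:persistency}
A \emph{completion} of a partial labeling in a factor $f$ is an element of $X_f$ that agrees with it on their common nodes.

\begin{definition}[Test energy~\cite{SSKSS}]\label{def:test}
The test energy of $(A,y)$ is $\hat E_{A,y}=\sum_{f\in\SF}\hat\theta_f$, where for $x\in X_{f\cap A}$
\[
\hat\theta_f(x)=
\begin{cases}
\max_z\theta_f(z), & x=y|_{f\cap A},\\
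\min_z\theta_f(z), & \text{otherwise},
\end{cases}
\]
and $z$ runs over the completions of $x$ in $f$.
\end{definition}

Factors inside $A$ keep their potentials, so $\hat E_{\SV,y}=E$. Factors disjoint from $A$ add an irrelevant constant, which~\cite{SSKSS} omits. Thus $\hat E_{A,y}$ depends on $y$ only through its labels on the \emph{boundary} $\partial A$, the set of nodes of $A$ that share a factor with a node outside $A$.

\begin{definition}[Persistency and the test]
A partial labeling $(A,y)$ is \emph{persistent} if it extends to a solution of~\eqref{eq:map}. It \emph{passes} if $\delta(y)$ minimizes $\hat E_{A,y}$ over $\Lambda_A$, and \emph{passes strictly} if there is no other minimizer in $\Lambda_A$.
\end{definition}

\begin{theorem}[Partial optimality criterion]\label{thm:criterion}
If $y$ minimizes $\hat E_{A,y}$ over $X_A$, in particular if $(A,y)$ passes, then $(A,y)$ is persistent.
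\end{theorem}

This theorem and the main theorem both come from the next lemma. Note that $w$ need not agree with $y$.

\begin{lemma}[Worst-case inequality]\label{lem:worst}
Let $A\subseteq B\subseteq\SV$, $y\in X_A$, $w\in X_B$ and $p=p_{A,y}$. For all $\mu\in\Lambda_B$,
\begin{equation}\label{eq:worst}
\hat E_{B,w}(\mu)-\hat E_{B,w}(p\mu)\ \ge\ \hat E_{A,y}(\mu|_A)-\hat E_{A,y}(y).
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta_f$ and $\hat\theta_f$ be the terms of $\hat E_{B,w}$ and $\hat E_{A,y}$. For each $x\in X_{f\cap B}$ we have
\begin{equation}\label{eq:factor}
\eta_f(x)-\eta_f(px)\ \ge\ \hat\theta_f(x)-\hat\theta_f(y).
\end{equation}
Indeed, if $px=x$, both sides are zero. Otherwise $\eta_f(x)$ is the value of $\theta_f$ at some completion of $x|_{f\cap A}$, and $\hat\theta_f(x)$ is the least such value; likewise $\eta_f(px)$ is its value at some completion of $y$, and $\hat\theta_f(y)$ is the greatest. Average~\eqref{eq:factor} against $\mu_f$ and sum over $f$.
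\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $x$ solve~\eqref{eq:map}. With $B=\SV$ and $\mu=\delta(x)$, the lemma gives $E(x)-E(px)\ge0$. So $px$ is a solution extending $y$.
\end{proof}

\section{Persistency Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:pruning} is the algorithm of~\cite{SSKSS}. We have written its initialization as the first round, in which the objective is $E$ and the boundary is empty. There are at most $|\SV|+2$ rounds, each solving one LP of polynomial size.

\begin{algorithm}[ht]
\DontPrintSemicolon
$B\leftarrow\SV$, with $w\in X_\SV$ arbitrary\;
\Repeat{a round other than the first deletes no node}{
  choose any minimizer $\mu$ of $\hat E_{B,w}$ over $\Lambda_B$\;
  delete from $B$ all $u$ with $\mu_u$ fractional and all $u\in\partial B$ with $\mu_u\ne\delta(w_u)$, simultaneously\;
  redefine $w$ on the remaining nodes by $\delta(w_u)=\mu_u$\;
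}
\Return{$(A^*,x^*)=(B,w)$}
\caption{Pruning~\cite{SSKSS}.}
\label{alg:pruning}
\end{algorithm}

\section{Largest Persistent Labeling}\label{sec:largest}

\begin{theorem}[Largest persistent labeling]\label{thm:main}
Whichever minimizers are chosen, the output $(A^*,x^*)$ of Algorithm~\ref{alg:pruning} passes and is persistent. It extends every $(A,y)$ that passes strictly, that is, $A\subseteq A^*$ and $x^*|_A=y$.
\end{theorem}
\begin{proof}
The last round deletes nothing, so its minimizer is $\delta(x^*)$ and no boundary label changes. Its objective is therefore $\hat E_{A^*,x^*}$. Thus the output passes, and it is persistent by Theorem~\ref{thm:criterion}.

Let $(A,y)$ pass strictly and $A\subseteq B$. If $\mu$ minimizes $\hat E_{B,w}$ over $\Lambda_B$, the left side of~\eqref{eq:worst} is at most zero, because $p\mu\in\Lambda_B$. Then so is the right side, and strictness gives
\begin{equation}\label{eq:kept}
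\mu|_A=\delta(y).
\end{equation}
So, as long as $A\subseteq B$, every round gives the nodes of $A$ the same integral labels $y$. Since the first round has no boundary, no node of $A$ is ever deleted.
\end{proof}

The two corollaries drawn in~\cite[Sec.~5]{SSKSS} follow in the same way.

\begin{corollary}\label{cor:largest}
Among the strictly passing partial labelings, one extends all the others. If every round of Algorithm~\ref{alg:pruning} has a unique minimizer, this one is the output, and it even extends every passing partial labeling.
\end{corollary}
\begin{proof}
The empty labeling passes strictly. Any two strictly passing labelings are restrictions of the output, so they have a union $(B,w)$. Applying~\eqref{eq:kept} to both shows that this union passes strictly, which proves the first claim. If the minimizers are unique, the output passes strictly. Moreover, \eqref{eq:kept} then holds in each round with $A\subseteq B$ for any passing $(A,y)$: by~\eqref{eq:worst} the point $p\mu$ is also a minimizer, so $p\mu=\mu$. Conclude as before.
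\end{proof}

\begin{remark}[Meaning of uniqueness]
In~\cite[Thm.~2]{SSKSS} the hypothesis is worded as uniqueness of the labeling. It has to be read as uniqueness in $\Lambda_A$, as we do; this is also what~\cite[Lemma~3]{SSKSS} asserts for $A=B$. With uniqueness among integral labelings only, the statement is false. Take a triangle with labels $\{0,1\}$, where $\theta_1(1)=-2$, $\theta_2(1)=\theta_3(1)=-1$, $\theta_{uv}(1,1)=2$ on each edge, and all other values are zero. The bounds $\mu_{1v}(1,1)\ge\mu_1(1)+\mu_v(1)-1$ for $v=2,3$ give $E\ge-2$ on $\Lambda_\SV$. Only one labeling, $(1,0,0)$, attains $-2$, so it alone passes on $\SV$. But mass $\frac12$ on $(0,1)$ and on $(1,0)$ at every edge also attains $-2$, and with this minimizer the first round deletes all nodes.
\end{remark}

\section{Optimal Reparametrization}\label{sec:reparametrization}
We next determine when the test captures exactly the resets that improve the relaxed energy.

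\begin{definition}[Improving mapping~\cite{S14}]
A reset, or \emph{all-to-one mapping}, $p$ is \emph{$\Lambda$-improving} if $E(p\mu)\le E(\mu)$ for all $\mu\in\Lambda_\SV$. It is \emph{strictly} $\Lambda$-improving if equality holds only when $p\mu=\mu$.
\end{definition}

For a pairwise model and a proposal $x^0\in X_\SV$, the reparametrization of~\cite{SSKSS} is
\begin{equation}\label{eq:psi}
\theta^\psi_u(i)=\theta_u(i)+\sum_{v\colon uv\in\SF}\theta_{uv}(i,x^0_v),\qquad
\theta^\psi_{uv}(i,j)=\theta_{uv}(i,j)-\theta_{uv}(i,x^0_v)-\theta_{uv}(x^0_u,j).
\end{equation}
Like every reparametrization, it leaves $E$ unchanged on $\Lambda_\SV$, and so preserves the class of (strictly) $\Lambda$-improving resets. Beyond this we use only that $\theta^\psi_{uv}(x^0_u,j)=-\theta_{uv}(x^0_u,x^0_v)$ does not depend on $j$.

\begin{theorem}[Optimal reparametrization]\label{thm:equivalence}
\leavevmode
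\begin{enumerate}
\item[(a)] In any model, if $(A,y)$ passes (strictly), then $p_{A,y}$ is (strictly) $\Lambda$-improving.
\item[(b)] For the potentials $\theta^\psi$ and $y=x^0|_A$, the converse holds.
\end{enumerate}
In particular, a restriction of $x^0$ that passes (strictly) under some reparametrization does so under~\eqref{eq:psi}.
\end{theorem}

For the converse we show that~\eqref{eq:worst} is attained in every direction from $\delta(y)$.

\begin{lemma}[Tightness]\label{lem:tight}
Suppose that $\theta_f$ is constant on the completions of $y$ whenever $f$ meets $A$, and let $p=p_{A,y}$. For each $\nu\in\Lambda_A$ there are $\varepsilon>0$ and $\mu\in\Lambda_\SV$ with $\mu|_A=\delta(y)+\varepsilon(\nu-\delta(y))$ and
\begin{equation}\label{eq:tight}
E(\mu)-E(p\mu)=\varepsilon\bigl(\hat E_{A,y}(\nu)-\hat E_{A,y}(y)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Move each mass $\nu_f(x)$ to a completion of $x$ at which $\theta_f$ takes the value $\hat\theta_f(x)$. This gives distributions $\lambda_f$ on $X_f$ with $E(\lambda)=\hat E_{A,y}(\nu)$. Also $E(p\lambda)=\hat E_{A,y}(y)$, by the hypothesis for factors meeting $A$, and because $p$ does not affect the others. Let $\rho_f$ be uniform on the completions of $y$ in $f$, so that $p\rho=\rho\in\Lambda_\SV$, and put
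\begin{equation}\label{eq:perturbation}
\mu=\rho+\varepsilon(\lambda-p\lambda).
\end{equation}
The marginal of $\lambda_f-p\lambda_f$ at $u\in f$ is $\nu_u-\delta(y_u)$ if $u\in A$ and zero otherwise. It has total mass zero and does not depend on $f$. Moreover $\mu\ge0$ for small $\varepsilon>0$, since $\rho_f$ is positive on the support of $p\lambda_f$. So $\mu\in\Lambda_\SV$, and $\mu|_A$ is as stated. Finally $p^2=p$ gives $\mu-p\mu=\varepsilon(\lambda-p\lambda)$, and applying $E$ gives~\eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Part (a) is~\eqref{eq:worst} with $B=\SV$, together with~\eqref{eq:reset}. For (b), Lemma~\ref{lem:tight} applies to $\theta^\psi$. If $\nu\ne\delta(y)$, then $p\mu\ne\mu$ by~\eqref{eq:reset}. So the left side of~\eqref{eq:tight} is nonnegative (positive), and hence so is the right side.
\end{proof}

\begin{remark}
The equivalence is~\cite[Lemma~5]{SSKSS}, where the argument compares energies of integral labelings and minimizes over an outside label separately on each boundary edge. Lemma~\ref{lem:tight} justifies this separate minimization, which does need fractional points. For example, take binary labels, $A=\{1,2\}$, $x^0=(0,0,0)$ and
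$E(x)=3\max(x_1,x_2)-2x_1x_3-2x_2(1-x_3)$.
The reset strictly improves every labeling that it changes. Yet under~\eqref{eq:psi} the test energy of $(1,1)$ is smaller by $1$ than that of $(0,0)$.
\end{remark}

\section{Optimality of the Method}\label{sec:optimality}
Consider a pairwise model. Let $\mu^0$ be the minimizer chosen in the first round, and let $x^0\in X_\SV$ extend its integral labels. Run the remaining rounds with the potentials~\eqref{eq:psi}. As $E$ is unchanged on $\Lambda_\SV$, this is a run of Algorithm~\ref{alg:pruning} for $\theta^\psi$.

\begin{theorem}[Maximal improving mapping]\label{thm:maximal}
The output $(A^*,x^*)$ extends every $(A,y)$ whose reset is strictly $\Lambda$-improving. If the last round has a unique minimizer, then $x^*=x^0|_{A^*}$ and $p_{A^*,x^*}$ is the maximal strictly $\Lambda$-improving all-to-one mapping.
\end{theorem}
\begin{proof}
A strictly $\Lambda$-improving reset $p_{A,y}$ fixes the minimizer $\mu^0$, so $y=x^0|_A$. By Theorem~\ref{thm:equivalence}(b) the pair $(A,y)$ passes strictly, and Theorem~\ref{thm:main} applies. If the last minimizer is unique, the output passes strictly, so by Theorem~\ref{thm:equivalence}(a) it is itself one of these pairs.
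\end{proof}

\section{Extensions}\label{sec:extensions}
\myparagraph{Tighter Relaxations.}
The proofs of Theorems~\ref{thm:criterion} and~\ref{thm:main} and of Corollary~\ref{cor:largest} remain valid, word for word, for any family of polytopes $\tilde\Lambda_B$ with $\delta(X_B)\subseteq\tilde\Lambda_B\subseteq\Lambda_B$ that is closed under restriction and resets. Examples are the marginal polytopes $\operatorname{conv}\delta(X_B)$ and the relaxation in which any two factor distributions agree on all their common nodes jointly. Lemma~\ref{lem:tight} uses that consistency is imposed at single nodes only, and we do not claim it for such families.

\section{Conclusion and Outlook}
Correctness and maximality of pruning both follow from the one-factor inequality~\eqref{eq:factor}. The link to improving mappings follows because its averaged form is tight when the potentials are constant on the completions of the test labeling. For pairwise models, \eqref{eq:psi} arranges this for all sets $A$ at once. It would be useful to identify classes of higher order models in which a reparametrization does the same.

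\end{document}
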